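# Losing Sight by Looking at a Few: The Price of Representatives of Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A large dataset can be summarized by splitting it, selecting representatives of each part, and repeatedly selecting representatives of the representatives. We ask whether any selection method can do this without accumulating error. The error, or *loss*, is the size of the coefficients needed to write every data point as an affine combination of the final representatives. For $N$ points in $\mathbb R^d$ processed together, $d+1$ representatives achieve loss at most $d+1$. In a hierarchy, we show that every deterministic method with a bounded number of representatives has unbounded loss, already in the plane. We also determine the rate: with $k$ representatives in the plane, for any sufficiently large fixed $k$, the optimal loss is $(\log N)^{\Theta(1/k)}$. Consequently, there are no deterministic mergeable $\varepsilon$-kernels of size independent of $N$, although such kernels exist for streams. Affine-equivariant methods, including sparse modeling with exact reconstruction, lose a power of $N$.

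## 1. Introduction

Representative selection replaces a dataset by a few of its own points. Elhamifar, Sapiro and Vidal [6] arrange the data as the columns of a matrix $Y$ and select the nonzero rows $c^i$ of a solution of

$$\min \sum_i\|c^i\|_q\quad\text{s.t.}\quad Y=YC,\quad \mathbf 1^\top C=\mathbf 1^\top. \tag{1}$$

In their Section 5.2 they propose two ways of scaling this up. When new observations arrive, one solves (1) on the old representatives and the new points. When the dataset is large, one solves (1) on each of several parts and then on the union of the results. If that union is still too large, it is natural to repeat the process along a tree.

Both proposals assume that representatives of representatives still represent the data. We ask to what extent this is true, for (1) or for any other method.

**Prior Work.** The closest results concern $\varepsilon$-kernels, which are subsets that preserve every directional width up to a factor $1-\varepsilon$. Kernels of size $O_d(\varepsilon^{-(d-1)/2})$ always exist [2, 5]. Taking a kernel at every node of a balanced tree multiplies the errors. This gives loss polynomial in $N$ with a fixed number of points, or bounded loss with $O_d((\log N)^{(d-1)/2})$ points.

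In a stream the accumulation can be avoided. Chan [5] obtained space independent of $N$, and Agarwal and Yu [3] obtained the optimal $O(\varepsilon^{-1/2})$ in the plane. Agarwal et al. [1] studied *mergeable* summaries, whose size and error are preserved along arbitrary merge trees. Their kernels require a common reference frame in which the data are fat. To our knowledge, it was not known whether this assumption can be removed. In high dimensions, composable coresets [8] address one round of merging, and the streaming coresets of [9, 15] depend on the conditioning or bit length of the data.

**Paper Contributions.** Let $L_d(k,N)$ be the least worst-case loss of a deterministic method that keeps at most $k$ representatives at every node of a hierarchy on at most $N$ points of $\mathbb R^d$.

– We prove that for every $d\ge2$,
$$L_d(k,N)\ \ge\ \frac1{40}\left(\frac{\log N}{\log(k+1)}\right)^{1/(4k+1)}.$$
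Bounded loss therefore requires $\Omega(\log\log N)$ representatives. This separates merging from streaming and shows that the assumption in [1] cannot be dropped for deterministic kernels.

– For every integer $J\ge 1$ we give a method with $O_d(J^{d-1})$ representatives and loss $\big(2J(\log_2N)^{1/J}\big)^{O_d(1)}$. For a sufficiently large fixed number of representatives, this replaces a power of $N$ by a small power of $\log N$. In the plane it matches the lower bound up to a constant factor in the exponent.

– We show that affine-equivariant methods must lose a power of $N$, and that the incremental use of (1) can lose exponentially in the number of updates.

## 2. Problem Formulation

### 2.1. The Loss of a Set of Representatives

For $R\subseteq Y\subset\mathbb R^d$, the *loss* of $R$ is the least $L$ such that every $y\in Y$ can be written as

$$y=\sum_{v\in R}c_vv,\qquad \sum_v c_v=1,\qquad \sum_v|c_v|\le L. \tag{2}$$

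It is infinite if there is no such $L$. The loss measures how much noise in the representatives can be amplified when the data are reconstructed.

Write $\langle S\rangle$ for the convex hull of $S\cup-S\cup\{0\}$, and lift each point to $\hat y=(1,y)$. Then (2) says that $\hat Y\subseteq L\langle\hat R\rangle$. By separation, this is equivalent to

$$\max_Y|f|\le L\max_R|f|\quad\text{for every affine function } f. \tag{3}$$

In other words, every slab containing the representatives contains the data once it is widened by the factor $L$. An $\varepsilon$-kernel has loss at most $(1+\varepsilon)/(1-\varepsilon)$.

We use one standard fact [4]. If $Z\subset\mathbb R^r$ is finite and $B\subseteq Z$ is a basis of its span with the largest volume, then Cramer's rule gives $Z\subseteq r\langle B\rangle$. In particular, every dataset has at most $d+1$ representatives with loss at most $d+1$.

### 2.2. Selecting in a Hierarchy

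A *hierarchy* $T$ is an ordered rooted binary tree with a data point at each leaf. A *rule of size $k$* assigns to every hierarchy a set $R(T)$ of at most $k$ leaves, subject to

$$R(T)\subseteq R(T')\cup R(T''),$$

where $T'$ and $T''$ are the two subtrees of the root. The loss on $T$ is the loss of $R(T)$ relative to all the data in $T$.

The choice of $R(T)$ may depend arbitrarily on all of $T$ and on the bound $N$. Thus computation and side information are free. The only restrictions are that a node does not see data outside its subtree, and that a discarded point cannot be selected again.

For $d=1$, keeping the two extreme points gives loss 1. From now on $d\ge2$.

## 3. Loss of Affine-Equivariant Selection

The feasible set of (1) does not change when an invertible affine map is applied to the data. This symmetry allows a single error to be repeated indefinitely. We begin with the incremental update of [6].

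**Proposition 1** *For every $1<q<\infty$ there is a bounded stream in the plane, arriving in batches of bounded size, on which the incremental use of (1) has loss at least $2^t$ after $2t$ updates.*

*Proof.* Consider the four corners $(\pm1,\pm1)$, the four points $(\pm\frac12,\pm4)$, and $n$ copies of each of $(\pm1,0)$. We claim that for large $n$, program (1) selects exactly the corners.

Let column $j$ of $C$ be the affine representation of $y_j$ by the corners that has least $\ell_q$ norm. By symmetry, the four nonzero rows have the same norm $\rho$. By Lagrange multipliers, there is an affine function $g_j$ with $g_j(v)=\operatorname{sgn}(C_{vj})|C_{vj}|^{q-1}$ at each corner $v$. Put $p=q/(q-1)$ and $F=\sum_j|g_j|^p$, so that $F=\rho^q$ at the corners. For any feasible $\tilde C$, Hölder's inequality gives

$$\sum_jg_j(y_j)=\sum_{i,j}\tilde C_{ij}\,g_j(y_i)\le\sum_i\|\tilde c^{\,i}\|_q\,F(y_i)^{1/p}, \tag{4}$$

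with equality for $C$.

At a point with first coordinate $x$, the copies of $(\pm1,0)$ contribute
$$n2^{-q}\left(\left|\tfrac{1+x}2\right|^p+\left|\tfrac{1-x}2\right|^p\right)$$
to $F$. The other terms do not depend on $n$, so $F(\pm\frac12,\pm4)<\rho^q$ for large $n$. The function $g_j$ belonging to $(\frac12,4)$ depends on the second coordinate, since otherwise its column would represent a point of height zero. Hence $F$ is strictly convex on vertical lines, and $F(\pm1,0)<\rho^q$.

By (4), $C$ is optimal. Moreover, every optimum is supported on the corners, and its rows are nonnegative multiples of those of $C$. The columns for $(\pm1,0)$ have two nonzero entries, both $\frac12$, so feasibility forces all four multiples to be 1. This proves the claim.

By affine invariance, one batch turns representatives $(\pm a,\pm b)$ into $(\pm2a,\pm b/4)$. A second batch, with the axes exchanged, turns these into $(\pm a/2,\pm b/2)$. Start with the dataset above and repeat. After $2t$ updates the representatives are $(\pm2^{-t},\pm2^{-t})$, while $(1,1)$ is a data point. ∎

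Call a rule *equivariant* if the leaves it selects do not change under invertible affine maps of the data. For $k\ge d$, let $\gamma>0$ be the least possible value of $\max_{i\ne j}|a_i\cdot a_j|$ over unit vectors $a_0,\dots,a_k\in\mathbb R^d$.

**Theorem 1** *Every equivariant rule of size $k\ge d$ has worst-case loss at least $\gamma^{-h}$ on hierarchies with $(k+1)^h$ leaves and depth at most $h\lceil\log_2(k+1)\rceil$.*

*Proof.* We show by induction that for each $L<\gamma^{-h}$ there are such a hierarchy $T$ and a nonconstant affine function $f$ with $|f|\le1$ on $R(T)$ and $f>L$ at some data point. For $h=0$, take a single point at which $f=1$.

Given $T$ and $f$, let $T_i$ be the image of $T$ under an invertible affine map arbitrarily close to $z\mapsto f(z)a_i$. Join $T_0,\dots,T_k$ by a balanced tree. Some $T_i$ contributes no representative to the root. Up to arbitrarily small errors, the function $z\mapsto a_i\cdot z$ is bounded in absolute value by $\gamma$ on the representatives, and exceeds $L$ at a point of $T_i$. Rescaling this function completes the induction. ∎

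A packing of the sphere gives $\gamma\le1-c_dk^{-2/(d-1)}$. For $N=(k+1)^h$, the loss is therefore at least
$$N^{c_dk^{-2/(d-1)}/\log(k+1)}.$$
On trees of depth $O(\log N)$, choosing the best $k$-subset at every node gives $N^{O_d(k^{-2/(d-1)})}$ for $k\ge d+1$, by the kernel bound [2, 5]. On such trees the exponent is thus tight up to a factor $O_d(\log k)$.

## 4. Loss of Arbitrary Selection

A general rule can recognize the flattened copies in Theorem 1 and keep their endpoints. It can also favor particular directions and scales, and behave differently in different places. We now show that none of this makes the loss bounded.

**Theorem 2** *Let $k\ge1$ and $A\ge2$ be integers. For every rule of size $k$ there is a planar hierarchy with at most $(k+1)^{A^{4k+1}}$ leaves on which the loss is at least $A/20$.*

The bound in the introduction follows by taking $A=\lfloor(\log N/\log(k+1))^{1/(4k+1)}\rfloor$. It is trivial when this number is less than 2.

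We first use recurrence to find places where the rule makes the same errors. The use of Ramsey theory to impose regularity on an arbitrary algorithm goes back at least to Yao [16]. We then combine these errors along a parabola.

### 4.1. Recurrence of Pointed Lines

A *pointed line* $\omega=(x,y,s)\in\mathbb R^3$ is the line of slope $s$ with base point $(x,y)$. The *residual* of a point $(x',y')$ with respect to $\omega$ is $y'-y-s(x'-x)$. Define *slides* and *turns* by

$$S_\Delta(x,y,s)=(x+\Delta,\ y+s\Delta,\ s),\qquad U_\sigma(x,y,s)=(x,\ y,\ s-\sigma).$$

A slide leaves residuals unchanged, and a turn adds $\sigma(x'-x)$ to them.

The commutator of a slide and a turn is a translation in $y$, which commutes with both. The group they generate is therefore nilpotent. By von Neumann [14], a solvable group acting on a set preserves some finitely additive probability measure defined on all its subsets. Fix such a measure $\mu$ on the pointed lines.

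Szemerédi's theorem [13] states that for all $\beta>0$ and $Q$ there is an $n$ such that every subset of $\{1,\dots,n\}$ with at least $\beta n$ elements contains an arithmetic progression with $Q+1$ terms. We need its familiar recurrence form [7].

**Lemma 1** *Let $\mu(E)>0$, $\Delta>0$ and $Q\in\mathbb N$. There is an $\ell\ge\Delta$ such that*
$$\mu\{\omega:\ S_{j\ell}\,\omega\in E\text{ for }j=0,\dots,Q\}>0.$$

*Proof.* Take $n$ for $\beta=\mu(E)/2$. The number of indices $i\le n$ with $S_{i\Delta}\omega\in E$ has mean $2\beta n$. It is therefore at least $\beta n$ on a set of measure at least $\beta$. For each $\omega$ in this set, those indices contain a progression with $Q+1$ terms. There are finitely many progressions, so one of them occurs on a set of positive measure. Slide this set by $i_0\Delta$, where $i_0$ is the first term of that progression. ∎

### 4.2. Combining Errors Along a Parabola

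Fix a rule of size $k$. We say that $\omega=(x,y,s)$ *realizes* a pair $(\tau,H)$ with parameters $(h,W)$ if there is a hierarchy with at most $(k+1)^h$ leaves such that:

– all its points have first coordinate within $W$ of $x$;

– all its representatives have residual in $[-\tau,\tau]$;

– one of its points has residual at least $H$.

A finite list of pairs is *$h$-attainable* if the following holds for every $\varepsilon>0$. There are a $W$ and a set of positive measure on which every $\omega$ realizes $(\tau+\varepsilon,H-\varepsilon)$, with parameters $(h,W)$, for all $(\tau,H)$ in the list. Different pairs may use different hierarchies.

**Lemma 2** *Suppose that an $h$-attainable list contains $(\tau-A^{2i},H_i)$ for $i=0,\dots,k$. Then for some $i$, the list obtained by adding*
$$(\tau+A^{2i},\ H_i+A^{2i+1})$$
*is $(h+1)$-attainable.*

*Proof.* Fix $\varepsilon>0$, and let $W$ and $E$ witness attainability for $\varepsilon/2$. Choose $\Delta>2W$ with $A^{k+1}W/\Delta\le\varepsilon/2$. Lemma 1 with $Q=A^k$ gives $\ell\ge\Delta$ and a set $E'\subseteq E$ of positive measure such that $S_{\ell A^j}\,\omega\in E$ for all $\omega\in E'$ and $0\le j\le k$.

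For $\omega\in E'$, let $T_j$ be a hierarchy with which $S_{\ell A^j}\,\omega$ realizes $(\tau-A^{2j}+\varepsilon/2,\ H_j-\varepsilon/2)$. Join $T_0,\dots,T_k$ into one hierarchy $T$. Since $|R(T)|\le k$, some $T_i$ contributes no representative. Put
$$\omega'=U_{A^{i+1}/\ell}\,\omega.$$

Passing from $\omega$ to $\omega'$ adds $A^{i+j+1}$ to every residual in $T_j$, up to an error of $\varepsilon/2$. Thus some point of $T_i$ now has residual at least $H_i+A^{2i+1}-\varepsilon$.

Every representative of $T$ belongs to $R(T_j)$ for some $j\ne i$. Its absolute residual is at most
$$\tau-A^{2j}+A^{i+j+1}+\varepsilon\ \le\ \tau+A^{2i}+\varepsilon,$$
because $i+j+1\le2\max(i,j)$ when $i\ne j$. So $\omega'$ realizes the new pair up to $\varepsilon$.

The turn changes the residuals in the old hierarchies based at $\omega$ by at most $\varepsilon/2$. Hence $\omega'$ also realizes every old pair up to $\varepsilon$. All these realizations have parameters $(h+1,\ W+\ell A^k)$.

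One value of $i$ occurs on a subset of $E'$ of positive measure, and the corresponding turn preserves that measure. Finally, one value of $i$ occurs for arbitrarily small $\varepsilon$, and it then works for every $\varepsilon$. ∎

The rule decides which $i$ occurs, and hence the scale at which it errs. A covering argument shows that this choice does not help it.

*Proof of Theorem 2.* Put $M=A^{2k}$. We maintain a nondecreasing function $H:\{0,\dots,3M\}\to\mathbb Z_{\ge0}$ whose graph is $h$-attainable. A single leaf at the base point shows that we may start with $H=0$ and $h=0$.

Suppose that $H(3M)<AM/6$. We claim that some integer $\tau\in[M,2M]$ satisfies

$$H(\tau+A^{2i})-H(\tau-A^{2i})<A^{2i+1}\qquad\text{for all } i=0,\dots,k. \tag{5}$$

Otherwise $[M,2M]$ is covered by subintervals of $[0,3M]$ with integer endpoints, across each of which $H$ increases by at least $A/2$ times the length. By the finite Vitali covering lemma, a disjoint subfamily has total length at least $M/3$. This gives $H(3M)\ge AM/6$, a contradiction.

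Apply Lemma 2 at this $\tau$ with $H_i=H(\tau-A^{2i})$. By (5), the new pair raises one value of $H$ by at least 1. Enlarging the first entry of a pair preserves realization, so we may then replace $H$ by its least nondecreasing majorant.

Each step increases $\sum_\tau H(\tau)$ by at least 1. As long as $H(3M)<AM/6$, this sum is less than $(3M+1)AM/6<AM^2$. Thus $H(3M)\ge AM/6$ after at most $AM^2=A^{4k+1}$ steps. By (3), for every $\varepsilon>0$ some hierarchy of the required size has loss at least $(AM/6-\varepsilon)/(3M+\varepsilon)$. For small $\varepsilon$ this exceeds $A/20$. ∎

**Corollary 1** *For every fixed $\varepsilon<1$, a deterministic rule that returns an $\varepsilon$-kernel on every planar hierarchy with at most $N$ leaves has size $\Omega(\log\log N)$. Moreover, no selection map $Y\mapsto\operatorname{Rep}(Y)\subseteq Y$ on finite planar sets has bounded size, bounded loss, and the property*
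$$\operatorname{Rep}(Y\cup Y')=\operatorname{Rep}\big(\operatorname{Rep}(Y)\cup\operatorname{Rep}(Y')\big).$$

The last identity is Plott's path independence [10]. Applying such a map at every node would give a rule of bounded size and bounded loss, contrary to Theorem 2.

## 5. Representatives That Lose Slowly

The lower bound uses $k+1$ scales, one of which the rule must neglect. We now show that tracking a few well-chosen scales is essentially optimal in the plane.

**Theorem 3** *For all integers $d\ge2$, $J\ge1$ and $N\ge2$, there is a rule of size at most $C_dJ^{d-1}$ whose loss on every hierarchy with at most $N$ leaves is at most*
$$\big(2J(\log_2N)^{1/J}\big)^{C_d},$$
*where $C_d$ depends only on $d$.*

Taking $J=\lfloor k/C_2\rfloor$ and comparing with Theorem 2 gives the planar rate.

**Corollary 2** *There is an absolute constant $k_0$ such that, for large $N$ and uniformly for $k_0\le k\le\log\log N/\log\log\log N$,*
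$$L_2(k,N)=(\log N)^{\Theta(1/k)}.$$

### 5.1. The Rule

Let $b=\max\{2,\lceil(\log_2N)^{1/J}\rceil\}$. At each internal node, call the edge to a child with the most leaves *heavy* and the other edge *light* [12]. Every upward path has at most $\log_2N\le b^J$ light edges. Write $u\le v$ if $u$ lies in the subtree of $v$, allowing $u=v$.

We prove a linear statement by induction on $r$, for the tree and for any of its subforests with the inherited edge labels. Each node $v$ receives a finite set $Z_v\subset\mathbb R^r$, which contains the outputs of its children and possibly other vectors. It outputs $R_v\subseteq Z_v$ so that

$$|R_v|\le k_r,\qquad Z_u\subseteq L_r\langle R_v\rangle\quad\text{for all }u\le v. \tag{6}$$

We obtain $k_r=O_r(J^{r-2})$ for $r\ge2$, and $L_r\le(Jb)^{O_r(1)}$. Theorem 3 is the case $r=d+1$, applied to the lifted data.

For $r=1$, keep an element of largest absolute value. Let $r\ge2$ and write $L=L_{r-1}$. We run several copies of the rule for $\mathbb R^{r-1}$ on derived vectors. Each derived vector has a *certificate* consisting of $O(r)$ original vectors. Whenever a copy keeps a derived vector, we put its certificate in $R_v$.

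Define
$$X_v=\langle Z_v\rangle,\qquad \alpha_v=\max_{z\in X_v}z_1,\qquad m_v=\max\{m:\ me_r\in X_v\},$$
and let $B_v=\{\xi:\ |\xi\cdot z|\le1\text{ for all }z\in Z_v\}$ be the polar of $X_v$.

**Extreme vectors.** Keep a basis of largest volume, a vector attaining $\alpha_v$ up to sign, and at most $r$ vectors whose symmetric hull contains $m_ve_r$. Then $\alpha$ and $m$ are nondecreasing up the tree, and

$$X_v\subseteq r\langle R_v\rangle\subseteq rX_{\operatorname{parent}(v)}. \tag{7}$$

**A projection and a section.** Let $\pi$ delete the last coordinate. One copy receives $\pi Z_v$, with preimages as certificates. Another receives the vertices of $X_v\cap\{z_1=0\}$. Each such vertex is certified by at most two vectors of $Z_v$ whose symmetric hull contains it. By (6), for $u\le v$,

$$\pi X_u\subseteq L\,\pi X_v,\qquad X_u\cap\{z_1=0\}\subseteq LX_v. \tag{8}$$

**Slabs.** If $\alpha_v,m_v>0$, the *class* of $v$ is $(\lfloor\log_2\alpha_v\rfloor,\lfloor\log_2m_v\rfloor)$. The rest of the rule runs separately within each class. Rescale the first and last coordinates, by factors depending only on the class, so that $\alpha_v,m_v\in[1,2)$. Then

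$$e_1/2\in B_v,\qquad \max_{\xi\in B_v}\xi_r=1/m_v\in(\tfrac12,1]. \tag{9}$$

Consider the nonempty polyhedron
$$P_v=\{(t,s)\in\mathbb R\times\mathbb R^{r-2}:\ (t,s,\tfrac14)\in B_v\}.$$
Let $a_v\in[0,2]$ be the length of its longest chord in the $t$ direction, attained over $s=s_v$. This is the value of the linear program
$$\max\{t-t':\ (t,s),(t',s)\in P_v\}.$$
By duality, there is an affine function $\varphi_v$ such that at most $r$ of the constraints of $P_v$ imply

$$|t-\varphi_v(s)|\le a_v/2. \tag{10}$$

We call (10) the *slab* $\Sigma_v$, of *width* $a_v$. The vectors giving those constraints form its certificate.

A slab is *present* at $v$ if it is $\Sigma_v$ or was kept, with its certificate, by a child in the same class. Every present slab contains $P_v$. We always keep $\Sigma_v$, so $a$ is nonincreasing up the tree within a class.

For $r=2$ this completes the rule, and $k_2=O(1)$.

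**Scales.** For $r\ge3$ and $0\le j\le J$, put $\delta_j=3b^{-j}$. A *$j$-window* is an interval $[i\delta_j,(i+1)\delta_j)$ with $i$ an integer. Write $u\sim_jv$ if $u$ and $v$ have the same class and $a_u,a_v$ lie in the same $j$-window. By monotonicity, if $u\le v$ and $u\sim_jv$, the whole path between them is $\sim_j$-equivalent.

For each $j$, run two more copies on the forest formed by the edges whose ends are $\sim_j$-equivalent.

– The *difference copy* receives $\varphi_w-\varphi_{w'}$ for all slabs $\Sigma_w,\Sigma_{w'}$ present at $v$ whose widths lie in the $j$-window of $a_v$. An affine function on $\mathbb R^{r-2}$ is regarded as a vector in $\mathbb R^{r-1}$.

– The *gradient copy* receives $(1,\nabla\varphi_v)$.

We keep the slabs underlying the vectors that these copies select.

We also keep one *anchor* slab. It is inherited from the heavy child if that child is $\sim_J$-equivalent to $v$, and is $\Sigma_v$ otherwise. Altogether, $k_r=O_r(Jk_{r-1})$.

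### 5.2. The Loss Within a Class

For $u\le v$ in one class, define the *drift*
$$D(u,v)=|\varphi_u(s_v)-\varphi_v(s_v)|.$$

**Lemma 3** *We have $D(u,v)=O(JbL^2)$.*

*Proof.* For $r=2$ the slabs are nested intervals of length at most 2, so $D\le1$. Let $r\ge3$.

If $\Sigma_w$ is present at $v$, it contains the longest chord of $P_v$, whose midpoint has $t=\varphi_v(s_v)$. Hence
$$|\varphi_w(s_v)-\varphi_v(s_v)|\le(a_w-a_v)/2.$$
Every function selected at $v$ by the $j$th difference copy therefore has absolute value at most $\delta_j$ at $s_v$. By (6),

$$|(\varphi_w-\varphi_{w'})(s_v)|\le L\delta_j \tag{11}$$

whenever $\Sigma_w,\Sigma_{w'}$ have widths in the $j$-window of $a_v$ and were both present at some $u\le v$ with $u\sim_jv$.

Next let $u\le u'\le v$ be $\sim_j$-equivalent, and put $g=\varphi_u-\varphi_{u'}$. The gradient copy gives
$$(1,\nabla\varphi_u)=\sum_wc_w(1,\nabla\varphi_w),\qquad\sum_w|c_w|\le L,$$
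where the slabs $\Sigma_w$ are present at $u'$ and have widths in the same $j$-window. Since $\sum_wc_w=1$, the function $g$ differs from $\sum_wc_w(\varphi_w-\varphi_{u'})$ by a constant. Applying (11) at $v$ and at $u'$ yields

$$|g(s_v)|\le D(u,u')+2L^2\delta_j. \tag{12}$$

The coefficient of $D(u,u')$ in (12) is exactly 1. This is what prevents the errors at different scales from multiplying.

Let $\lambda(u,v)$ be the number of light edges between $u$ and $v$. We prove by downward induction on $j$ that, for $u\le v$ with $u\sim_jv$,

$$D(u,v)\le\big(2L+3bL^2(J-j)\big)\delta_j+L\delta_J\,\lambda(u,v). \tag{13}$$

For $j=J$, pass from $\Sigma_u$ to the anchor at $u$, follow the anchors up the path, and finish at $\Sigma_v$. The anchor changes only across light edges, and consecutive slabs in this sequence are present at a common node. So (11) gives $D(u,v)\le L\delta_J(2+\lambda(u,v))$.

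For $j<J$, split the path into at most $b$ maximal $\sim_{j+1}$-equivalent runs $[u_i,u_i']$, and write
$$\varphi_u-\varphi_v=\sum_i(\varphi_{u_i}-\varphi_{u_i'})+\sum_i(\varphi_{u_i'}-\varphi_{u_{i+1}}).$$
Evaluate at $s_v$. Bound the first sum by (12). Bound the second by (11), which applies because $u_{i+1}$ is the parent of $u_i'$. This gives
$$D(u,v)\le\sum_iD(u_i,u_i')+3bL^2\delta_j.$$
Since $b\delta_{j+1}=\delta_j$, the induction hypothesis implies (13).

All nodes of one class are $\sim_0$-equivalent, and $\delta_J\lambda(u,v)\le3$. The case $j=0$ proves the lemma. ∎

**Lemma 4** *For $u\le v$ in one class, $X_u\subseteq\Lambda X_v$ with $\Lambda=O(JbL^2)$.*

*Proof.* Let $\psi$ be the linear functional that equals $t-\varphi_u(s)$ on the hyperplane $\xi_r=\frac14$. Then $\psi(e_1)=1$, and $|\psi|\le1$ on the intersection of $B_u$ with that hyperplane.

By (9), there is an $\eta\in B_u$ with $\eta_r=\frac12$. If $\zeta\in B_u$ and $\zeta_r=0$, both $(\eta\pm\zeta)/2$ lie in that intersection, so $|\psi(\eta)|,|\psi(\zeta)|\le2$. Every element of $B_u$ has the form $c\eta+3\zeta$ with $|c|\le2$ and such a $\zeta$. Hence $|\psi|\le10$ on $B_u$.

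Put $\xi^*=(\varphi_v(s_v),s_v,\frac14)\in B_v$. By (8), $\xi^*$ is bounded by $L$ on $X_u\cap\{z_1=0\}$. By the Hahn–Banach theorem, $\xi^*+\theta e_1\in LB_u$ for some $\theta$. Applying $\psi$ gives $|\theta|\le10L+D(u,v)$. By (9) and Lemma 3,
$$\xi^*\in O(JbL^2)\,B_u.$$

Finally, every $\xi\in B_v$ equals $c\xi^*+\zeta$ with $|c|\le4$, $\zeta\in5B_v$ and $\zeta_r=0$. The projection bound in (8) gives $\zeta\in5LB_u$. Thus $B_v\subseteq O(JbL^2)B_u$, and taking polars finishes the proof. ∎

### 5.3. Passing Between Classes

A path can cross arbitrarily many classes, but the resulting errors form a geometric series. Chan's streaming algorithms [5] use a similar doubling argument.

**Lemma 5** *Let $V_0,\dots,V_n$ be origin-symmetric convex sets on which a linear functional $f$ attains maxima $0<\beta_0\le\dots\le\beta_n$, with $\beta_{i+2}\ge2\beta_i$. Suppose that $V_i\subseteq\Gamma V_{i+1}$ and $V_i\cap\ker f\subseteq LV_n$, where $\Gamma,L\ge1$. Then $V_0\subseteq11\Gamma L\,V_n$.*

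*Proof.* Choose $x_i\in V_i/\beta_i$ with $f(x_i)=1$. For $z\in V_0$, write
$$z=\big(z-f(z)x_0\big)+\sum_{i<n}f(z)(x_i-x_{i+1})+f(z)x_n.$$
The first term lies in $2V_0\cap\ker f$. The $i$th summand lies in $2\Gamma(\beta_0/\beta_i)V_{i+1}\cap\ker f$. The last term lies in $V_n$. Since $\sum_i\beta_0/\beta_i\le4$, we get $z\in(2L+8\Gamma L+1)V_n$. ∎

*Proof of Theorem 3.* First suppose that $u\le v$ and that $\alpha_u,\alpha_v$ are positive and lie in the same dyadic interval.

Assume $m_u>0$. If the path has one class, Lemma 4 applies. Otherwise choose one node from each class on the path, starting with $u$ and ending with $v$. By Lemma 4 and (7), consecutive chosen nodes $w<w'$ satisfy $X_w\subseteq r\Lambda^2X_{w'}$. Apply Lemma 5 to their polars in reverse order, with $f(\xi)=\xi_r$. The maxima are the numbers $1/m_w$, and the condition on $\ker f$ is the polar form of the projection bound in (8). We obtain
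$$X_u\subseteq11r\Lambda^2L\,X_v.$$

If $m_u=0$, let $w$ be the last node on the path with $m_w=0$. The span of $X_w$ contains $X_u$ by (7), and it does not contain $e_r$. So $\pi$ is injective on this span, and (8) gives $X_u\subseteq LX_w$. If $w\ne v$, continue with (7) and the previous case. In all cases,
$$X_u\subseteq\Lambda'X_v,\qquad\Lambda'=11r^2\Lambda^2L^2.$$

Now let $u\le v$ be arbitrary. If $\alpha_u=0$, the section bound in (8) gives $X_u\subseteq LX_v$. Otherwise, if $\alpha$ meets several dyadic intervals along the path, choose one node for each of them, again including $u$ and $v$. Apply Lemma 5 to their sets $X_w$, with $f(z)=z_1$, $\Gamma=r\Lambda'^2$ and the section bound in (8). Together with (7), this gives
$$Z_u\subseteq11r^2\Lambda'^2L\,\langle R_v\rangle.$$

Hence (6) holds with $L_r\le(JbL_{r-1})^{O_r(1)}$, which completes the induction. Since $b\le2(\log_2N)^{1/J}$, the theorem follows. ∎

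## 6. Discussion

The two ways of scaling up representative selection in [6] behave differently. For incremental updates, program (1) can fail, but other methods keep the loss bounded in any fixed dimension. For hierarchies, no deterministic method of bounded size does so once $d\ge2$. In the plane, the best possible loss with a sufficiently large fixed number $k$ of representatives is $(\log N)^{\Theta(1/k)}$, and attaining it requires giving up affine equivariance. With $J\approx\log\log N$, Theorem 3 makes both the size and the loss polynomial in $\log\log N$ in every fixed dimension.

The results have three limitations. For $d\ge3$, they place the exponent of $\log N$ only between $\Omega(1/k)$ and $O_d(k^{-1/(d-1)})$. We have not determined whether $O(\log\log N)$ representatives suffice for bounded loss in the plane. Finally, Theorem 2 concerns deterministic rules and uses extremely elongated datasets, with no control on their bit length. The corresponding rates for randomized rules and for bounded precision are not settled here.
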